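\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newcommand{\T}{^\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\G}{\mathfrak{G}}

\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Exact tests of mixed models with exchangeable effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear mixed models are considered in which the $m$ random effects and the $n$ errors are assumed only to be exchangeable. All exact tests of such a null model are determined, which extends the theorem of Scheff\'e to mixed models. For almost every design, a non-constant exact test exists if and only if $m<n$. Below this threshold exactness need cost no power. For Gaussian designs with $m/n\to\gamma\in(0,1)$, a test of a fixed effect is constructed that is exact in finite samples under all exchangeable distributions, and that is asymptotically equivalent to the Neyman--Pearson test of normal theory with known variance components. The power of the best exact test therefore drops from the parametric optimum to the significance level as $\gamma$ passes one. Finally, a conservative permutation $p$-value is given that is valid for every design. Under a condition on leverages, and with a correct working variance ratio, it attains the normal-theory power, even for designs on which every exact test is constant.
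\end{abstract}

\maketitle

\section{Introduction and Preliminaries}
\subsection{Introduction}

Two classical results account for the standing of the permutation test. Scheff\'e \cite{Scheffe} showed that a test of a random sample which is exact for every density must be a permutation test. Hoeffding \cite{Hoeffding} showed that permutation tests are asymptotically as powerful as the tests of normal theory. For exchangeable observations, then, there is only one way to obtain exactness without distributional assumptions, and in large samples nothing is lost by taking it.

Neither result applies to the linear mixed model
\begin{equation}\label{eq:model}
y=\beta x+Zb+e ,
\end{equation}
where $y\in\R^n$ is observed, $x\in\R^n$ and $Z\in\R^{n\times m}$ are known, and $b$ and $e$ are random. In genetic association studies $x$ is a candidate variant, the columns of $Z$ are background markers, and $ZZ\T$ is the kinship matrix. The observations are in general not exchangeable when $\beta=0$, even if the effects $b_j$ are exchangeable and the errors $e_i$ are exchangeable.

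With this model in view, Roach and Valdar \cite{RV} introduced generalized permutation tests, in which each rearrangement of the data is weighted by its null density. They sought a converse in the manner of Scheff\'e, and they compared the resulting power with that of the Neyman--Pearson test. Their weights require the null density to be known up to a symmetric factor, and their converse concerns tests that are exact for all densities on the sample space. This leaves open whether (\ref{eq:model}) admits a test with the guarantee that motivated their work: exactness when the distributions of $b$ and $e$ are both unspecified.

Several authors have treated parts of this question. In balanced layouts some permutations preserve the null distribution of the data \cite{AtB}; Guo, Toulis and Wang \cite{GTW} use such permutations to obtain valid tests for regression in multi-way arrays. Permutation of fitted or decorrelated residuals \cite{Abney,Aulchenko,LeeBraun} is justified asymptotically or under normality. One may also regard $b$ as a fixed nuisance parameter. The test of Lei and Bickel \cite{LB} is then exact for $m$ up to about $\alpha n$, that of Wen, Wang and Wang \cite{WWW} is valid for $m<n/2$, and that of Guan \cite{Guan} has size at most $2\alpha$. A test that is valid for every fixed $b$, however, must discard the part of the signal lying in the column space of $Z$. This is the inter-block information of Yates \cite{Yates}, and its recovery is a principal reason for fitting a mixed model. Dutz and Zhang \cite{DZ} characterize the null hypotheses that are invariant under a group acting on the data. The exact tests studied here need not arise from such a group.

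This paper establishes counterparts of both classical results for (\ref{eq:model}). In the second section all exact tests are determined, for every $Z$. Each is a sum of comparisons between the data and a permutation of the data, in which each comparison may use only a particular subspace of contrasts (Theorem \ref{thm:structure}). For almost every $Z$, a non-constant exact test exists precisely when $m<n$ (Theorem \ref{thm:threshold}). Thus for a generic design with at least as many markers as individuals, no weighting or restriction of permutations, and no other construction, gives a useful test that is exact and distribution-free.

The third and fourth sections contain the main result, Theorem \ref{thm:power}. For Gaussian designs with $m/n\to\gamma\in(0,1)$ there is an exact test, depending only on $x$ and $Z$, that is asymptotically equivalent to the generalized least squares test with known variance components. All of the inter-block information is recovered, at every ratio below the threshold. The proof shows that a smoothed version of the naive permutation test, which is not exact, can be made exact by a correction that is uniformly small over the whole sample space. This is an existence result: the test is randomized, and no practical running time is claimed for it.

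In the final section exactness is relaxed to validity. A $p$-value is obtained by permuting the unobserved effects and errors. It is valid for every design, and it attains the normal-theory power under a condition that can be checked from $x$ and $Z$ and that allows $m>n$ (Theorem \ref{thm:valid}).

\subsection{Preliminaries}

Let $N=m+n$, $A=[Z\ \ I]$ and $\varepsilon=(b,e)\in\R^N$. The first $m$ and the last $n$ coordinates of $\R^N$ are called the {\em effect block} and the {\em error block}. The group $\G=\mathfrak{S}_m\times\mathfrak{S}_n$ permutes each block separately, and permutations are identified with their matrices. For $u\in\R^N$, let $u^\uparrow$ be the result of sorting each block. The null hypothesis is that $y=A\varepsilon$, where the distribution of $\varepsilon$ is invariant under $\G$. No moments are assumed.

\begin{definition}
Let $\cN$ be the space of bounded Borel functions $f$ on $\R^n$ such that
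$$\sum_{g\in\G}f(Ag\varepsilon)=0\quad\text{for every }\varepsilon\in\R^N .$$
For $0<\alpha<1$, a test $\varphi:\R^n\to[0,1]$ is {\em exact} if $\varphi-\alpha\in\cN$, or equivalently if $\Ex\varphi(y)=\alpha$ under every null distribution. It is {\em valid} if $\Ex\varphi(y)\le\alpha$ under every null distribution.
\end{definition}

Both properties refer to a fixed design. Note that $\cN$ is closed under bounded mixtures. For $g=(\sigma,\tau)\in\G$ define
$$U_g=\{\xi\in\R^n: Z\T\tau\xi=\sigma Z\T\xi\}.$$
Equivalently, $\xi\in U_g$ when $A\T\tau\xi=gA\T\xi$. A function of $y$ is said to be {\em based on} $U_g$ if it depends only on the orthogonal projection of $y$ onto $U_g$.

\begin{lemma}\label{lem:basic}
If $h$ is bounded and based on $U_g$, then $h(\tau^{-1}A\varepsilon)=h(Ag^{-1}\varepsilon)$. In particular $h(y)-h(\tau^{-1}y)$ belongs to $\cN$.
\end{lemma}
\begin{proof}
For $\xi\in U_g$ we have $\xi\T\tau^{-1}A\varepsilon=(gA\T\xi)\T\varepsilon=\xi\T Ag^{-1}\varepsilon$.
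\end{proof}

Let $\cC$ be the orthogonal complement of $\one$ and $Z\one$, and let $\Pi$ be the projection onto $\cC$. Thus $\xi\in\cC$ exactly when $A\T\xi$ sums to zero on each block.

The following facts about a uniform permutation $\pi\in\mathfrak{S}_k$ will be used. Let $a,w\in\R^k$ have coordinate sum zero. Then $a\T\pi w$ has mean zero and variance $s^2=\|a\|^2\|w\|^2/(k-1)$, and
\begin{align}
\Ex\exp(a\T\pi w)&\le\exp(\|a\|^2\|w\|_\infty^2),\label{eq:subg}\\
\sup_t|\Prob(a\T\pi w\le ts)-\Phi(t)|&\le C\|a\|_\infty\|w\|_\infty/s.\label{eq:bolt}
\end{align}
These follow from \cite[Theorem 4]{Barber} and \cite{Bolthausen} respectively. The spectral gap of random transpositions \cite{DS} gives, for any function $f$,
\begin{equation}\label{eq:poincare}
\Var f(\pi)\le\frac1{2k}\sum_{i<j}\Ex\{f((ij)\pi)-f(\pi)\}^2 .
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $c,C$ are positive constants that may change from line to line.

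\section{Exact Test Functions}

\subsection{Characterization of Exact Test Functions}

It will be shown that the functions of Lemma \ref{lem:basic} account for all exact tests. The tool is an averaging argument of the kind used to decompose bounded functions into periodic ones \cite{LR}.

\begin{lemma}\label{lem:pairs}
Let $F_1+\dots+F_r=0$ in $L^\infty(\R^N)$, where $F_i$ is invariant under translation by a subspace $V_i$. Then there are $F_{ij}=-F_{ji}$ in $L^\infty(\R^N)$, invariant under $V_i+V_j$, such that $F_i=\sum_jF_{ij}$.
\end{lemma}
\begin{proof}
The case $r=1$ is trivial. For $j>1$, average the translates of $F_j$ over the ball of radius $R$ in $V_1$. Let $F_{j1}$ be a weak-$*$ limit of these averages, taken along one sequence $R\to\infty$ for all $j$. A fixed translation in $V_1$ changes the average by $O(1/R)$, so $F_{j1}$ is invariant under $V_1$. It inherits invariance under $V_j$.

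Averaging does not change $F_1$, and so $F_1=-\sum_{j>1}F_{j1}$. The functions $F_j-F_{j1}$, $j>1$, are therefore $V_j$-invariant and sum to zero. Apply induction to them.
\end{proof}

\begin{theorem}\label{thm:structure}
Let $Z$ be arbitrary. For a test $\varphi$ the following are equivalent.
\begin{itemize}
\item[a)] $\Ex\varphi(Zb+e)=\alpha$ whenever $b$ and $e$ are independent random samples from two densities.
\item[b)] There are bounded functions $h_g$, based on $U_g$, such that
$$\varphi(y)=\alpha+\sum_{g=(\sigma,\tau)\in\G}\{h_g(y)-h_g(\tau^{-1}y)\}\quad\text{a.e.}$$
\end{itemize}
\end{theorem}
\begin{proof}
Lemma \ref{lem:basic} shows that b) implies a). Assume a), and put $f=\varphi-\alpha$ and $F_g(\varepsilon)=f(Ag\varepsilon)$. Take the two densities to be mixtures of $m$ and of $n$ given densities, and extract the coefficient of the product of all the mixing weights. This shows that $\sum_gF_g$ integrates to zero against every product of $N$ densities. Hence $\sum_gF_g=0$ a.e.

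The function $F_g$ is invariant under $g^{-1}\ker A$. Let $F_{gg'}$ be given by Lemma \ref{lem:pairs}. Since $f(A\varepsilon)=F_g(g^{-1}\varepsilon)$ for each $g$, averaging over $g$ and using antisymmetry gives
$$f(A\varepsilon)=\frac1{2|\G|}\sum_{g,g'}\{F_{gg'}(g^{-1}\varepsilon)-F_{gg'}(g'^{-1}\varepsilon)\}\quad\text{a.e.}$$
Fix a pair $g,g'$ and write $k=g'g^{-1}=(\sigma,\tau)$. The function $F_{gg'}(g^{-1}\varepsilon)$ is invariant under $\ker A+k^{-1}\ker A$. The orthogonal complement of this space consists of the vectors $A\T\xi$ for which $kA\T\xi$ is again of the form $A\T\xi'$. Comparing error blocks gives $\xi'=\tau\xi$, so the complement is $A\T U_k$.

Therefore $F_{gg'}(g^{-1}\varepsilon)=h(A\varepsilon)$ a.e.\ for some bounded $h$ based on $U_k$. By Lemma \ref{lem:basic},
$$F_{gg'}(g'^{-1}\varepsilon)=h(Ak^{-1}\varepsilon)=h(\tau^{-1}A\varepsilon).$$
As $A$ is onto, b) follows.
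\end{proof}

When $Z=0$, every $U_g$ equals $\R^n$, and b) says that $\varphi$ averages to $\alpha$ over the permutations of $y$. This is the theorem of Scheff\'e. The same proof applies to several random factors, with one symmetric group for each. Fixed covariates are then covered as factors with a single level.

\subsection{Existence of Exact Test Functions}

A test is called {\em trivial} if it equals $\alpha$ almost everywhere.

\begin{theorem}\label{thm:threshold}
A non-trivial exact test exists if and only if there are $g=(\sigma,\tau)$ and $\xi\in U_g$ with $\tau\xi\ne\xi$. For $n\ge3$ and Lebesgue-almost every $Z$, this holds if and only if $m<n$.
\end{theorem}
\begin{proof}
If each $\tau$ fixes the corresponding $U_g$ pointwise, every difference in Theorem \ref{thm:structure} vanishes. Otherwise $\alpha+c\{\sin(\xi\T y)-\sin((\tau\xi)\T y)\}$ is a non-trivial exact test for small $c$.

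Let $m<n$, and let $\tau$ be an $n$-cycle, which fixes only the multiples of $\one$. For each $\sigma$ we have $\dim U_g\ge n-m$. This suffices if $m\le n-2$. If $m=n-1$, then $Z\T\one$ is non-constant for almost every $Z$. Choosing $\sigma$ to move it gives $\one\notin U_g$, which again suffices.

Let $m\ge n$ and fix $g$. If $\xi$ and $\tau\xi$ are linearly independent, then $\xi\in U_g$ imposes $m$ independent linear conditions on $Z$. The pairs $(\xi,Z)$ of this kind with $\|\xi\|=1$ thus form a manifold of dimension $(n-1)+nm-m<nm$. Its projection on the space of designs has measure zero.

The remaining possibility is $\tau\xi=-\xi$. Then $\xi\in U_g$ means that $\xi$ is in the kernel of the map induced by $Z\T$ from $\ker(I+\tau)$ to $\R^m/\ker(I+\sigma)$. The first space has dimension at most $n/2$ and the second at least $m/2$. The map is therefore injective for almost every $Z$.
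\end{proof}

When $b$ and $e$ have densities, power is continuous in $\beta$. An unbiased test thus satisfies a) of Theorem \ref{thm:structure}. It follows that for $m\ge n$ and almost every $Z$, all unbiased tests are trivial as well. Special designs, such as those with integer entries, may lie in the exceptional set. For these the first statement of Theorem \ref{thm:threshold} is a finite criterion.

\section{Approximation by Exact Test Functions}

The test exhibited in the last proof has very little power. To obtain a powerful one, a prescribed pair of contrasts must be moved to a pair $(\xi^*,\tau\xi^*)$ with $\xi^*\in U_g$, by a random displacement that is negligible in each fixed direction. This section constructs such a displacement.

Here and in the next section, $Z$ has independent $N(0,1/n)$ entries and $m/n\to\gamma\in(0,1)$. Write $K=ZZ\T$, $L=\log n$ and $A\T A=I+\Delta$. ``With high probability'' means with probability tending to one. The spectral distribution of $K$ converges to the Marchenko--Pastur law, and with high probability the singular values of $Z$ lie in $[c,3]$. Normal and chi-squared tail bounds show that, with high probability,
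\begin{equation}\label{eq:incoherent}
\max_{j,k}|\Delta_{jk}|\le C\sqrt{L/n},\qquad
\max_j\Big|\sum_{k\in\text{block}}\Delta_{jk}\Big|\le C\sqrt L
\end{equation}
for both blocks.

Fix positive numbers $v_0,v_1,s_0,s_1$, and put $V=v_0I+v_1K$ and $D=s_0I+s_1K$. Let $w=w_n\in\R^n$ be deterministic, with $\one\T w=0$ and $\|w\|_\infty$ bounded. Let $\pi$ be a uniform permutation and $\zeta,\zeta'$ standard normal vectors, independent of each other and of $Z$. The contrasts to be moved are
\begin{equation}\label{eq:xi}
\xi=\Pi(V^{-1}w+D^{1/2}\zeta),\qquad \xi'=\Pi\xi_0',\qquad \xi_0'=V^{-1}\pi w+D^{1/2}\zeta' .
\end{equation}

\subsection{Sorted Vectors and Random Designs}

Let $W$ be the quadratic transport distance between measures of equal mass on the line. The distance between $\sum_j\delta_{u_j}$ and $\sum_j\delta_{u_j'}$ is the Euclidean distance between the sorted vectors. For $\theta>0$ put $\rho_u=\sum_jN(u_j,\theta^2)$. Part a) below uses a known comparison of $W$ with a negative Sobolev norm \cite{BL,Peyre}.

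\begin{lemma}\label{lem:smooth}
Let $u\in\R^k$, where $k\le n$, and let $0<\theta\le C$.
\begin{itemize}
\item[a)] Suppose $\|u\|_\infty\le L$. Let $\eta$ be centered normal, with unit variances and a covariance matrix of norm at most $C$. Then, uniformly in these choices,
$$W\Big(\sum_j\delta_{u_j+\theta\eta_j},\,\rho_u\Big)=O_P(\sqrt{\theta L}).$$
\item[b)] Suppose the indices are partitioned into groups. On each group, let $v$ sum to zero, and let $u$ and $u+v$ each vary by at most $\ell\le\theta$. Then $W(\rho_u,\rho_{u+v})\le2\ell\|v\|/\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
A path of measures with flux $J_t$, whose absolutely continuous part has density $p_t$, has speed at most $(\int J_t^2/p_t)^{1/2}$ in the metric $W$ \cite[Theorem 8.3.1]{AGS}.

For a), let $\nu$ be the point measure and let $J$ be the difference of the distribution functions of $\rho_u$ and $\nu$. The path $(1-t)\rho_u+t\nu$ has flux $J$, so $W^2\le4\int J^2/\rho_u$. Entrywise powers of a correlation matrix have no larger norm than the matrix itself. A Hermite expansion therefore bounds the variance of $J(s)$ by $C$ times its value under independence. Since $\Phi(1-\Phi)\le C\Phi'$, this gives
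$$\Ex J(s)^2\le C\theta\rho_u(s).$$
Hence the integral over $|s|\le2L$ has mean at most $C\theta L$. With high probability $\nu$ has no point outside this interval. In that case $|J(s)|\le C\theta\rho_u(s)$ for $|s|>2L$, and the remaining integral is $o(\theta^2)$.

For b), $W^2$ is subadditive, so consider a single group, of size $k$. Along the path $\rho_{u+tv}$ let $\phi_j$ be the component densities and $\bar\phi$ their average. The flux is $\sum_jv_j(\phi_j-\bar\phi)$. The squared speed is thus at most
$$\frac{\|v\|^2}{k}\sum_j\int\frac{(\phi_j-\bar\phi)^2}{\bar\phi}
\le\|v\|^2\max_{i,j}\int\frac{(\phi_j-\phi_i)^2}{\phi_i}\le\|v\|^2(e^{\ell^2/\theta^2}-1),$$
by convexity of the chi-squared divergence.
\end{proof}

The next lemma describes the coordinates of $A\T\xi$ and $A\T\xi'$.

\begin{lemma}\label{lem:ideal}
Condition on the singular values of $Z$, excluding a set of probability $o(1)$. There are bounded numbers $c_1,c_2,c_3$, with $c_1,c_3\ge c$, and a coupling in which
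$$\Ex\|A\T\xi_0'-(c_1\eta_1,\ c_2\pi w+c_3\eta_2)\|^2\le C,\qquad\Ex\|\xi'-\xi_0'\|^2\le C .$$
Here $\eta_1,\eta_2,\pi$ are independent, and $\eta_1,\eta_2$ are standard normal. The same holds for $\xi$, with the same $c_i$ and with $\pi$ replaced by the identity. If two copies of $\xi'$ are drawn independently given $Z$, their approximating vectors may be taken independent. The statements also hold for $D=0$ if $\|w\|^2=n$.
\end{lemma}
\begin{proof}
The conditional law of $Z$ is invariant under rotations on both sides. Let $R$ be a fixed matrix with at most four orthonormal columns $r_k$. Let $X$ have columns $M_kr_k$, where each $M_k$ is $V^{-1}$ or $D^{1/2}$. For a bounded function $M$ of $K$, invariance gives
$$r_k\T Mr_l=\delta_{kl}\tr M/n+O(n^{-1/2})\quad\text{in }L^2 .$$
Put $X_1=Z\T X$ and $X_2=(I-RR\T)X$. Then $R\T X$, $X_1\T X_1$ and $X_2\T X_2$ are within $O(n^{-1/2})$ of deterministic diagonal matrices. In the last two cases the diagonal entries are bounded below. Indeed they approach the spectral mean of $KM_k^2$ and the spectral variance of $M_k$, both of which are positive. The square roots of these two Gram matrices obey the same estimate.

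By invariance under right rotations, and under left rotations fixing $R$, we may write $X_i=Q_i(X_i\T X_i)^{1/2}$. Here $Q_1$ and $Q_2$ are independent uniform orthonormal frames in $\R^m$ and in the complement of $R$. The matrices $\sqrt m\,Q_1$ and $\sqrt n\,Q_2$ can be coupled to standard normal matrices with error $O(1)$ in $L^2$.

Now condition on the two copies of $(\pi,\zeta')$. After normalization, the vectors $\pi w$ and $\zeta'$ of the two copies are within $O(n^{-1/2})$ of an orthonormal family in $L^2$; if $w=0$, the vectors $\pi w$ are omitted. Use this family as $R$. Since $\|\zeta'\|=\sqrt n+O(1)$, collecting the independent normal terms gives the first estimate and the independence. The argument is unchanged for $\xi$ or for $D=0$.

The first estimate shows that $\one\T\xi_0'$ and $(Z\one)\T\xi_0'$ are $O(\sqrt n)$ in $L^2$. The vectors $\one$ and $Z\one$ have lengths of order $\sqrt n$. Except with exponentially small probability, the lines they span meet at an angle of at least $45^\circ$. This gives the second estimate.
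\end{proof}

Two contrasts whose sorted vectors nearly agree can usually be moved a short distance to make them agree exactly. This is where the hypothesis $\gamma<1$ is essential. The proof adapts the net argument for tall random matrices \cite{LPRT}.

\begin{lemma}\label{lem:solve}
Let $z,z'\in\R^n$ be random and possibly dependent on $Z$. Suppose there is an event of probability $1-o(1)$ on which their norms are at most $C\sqrt n$, and on which their conditional law given $Z$ has density at most $e^{Cn}$. Let $H(z')$ be a subspace of dimension at most $n/L$ determined by $z'$ alone. Then for some constant $\kappa>0$ the following hold with high probability.
\begin{itemize}
\item[a)] $\|Af\|\ge\kappa\|f\|$ for every $f\in\R^N$ whose error block agrees with an element of $H(z')$ in all but $n/L$ coordinates.
\item[b)] If $g\in\G$ puts $A\T z$ in the same order as $A\T z'$, then
$$\kappa\dist(z,U_g\cap\cC)\le\|(A\T z)^\uparrow-(A\T z')^\uparrow\|+\|z-\Pi z\|.$$
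\end{itemize}
\end{lemma}
\begin{proof}
Fix a subspace $H\subset\R^n$ of dimension $o(n)$, a permutation $\tau$ with at most $n/\sqrt L$ cycles, and a subspace $\mathcal V\subset\R^{2m}$ of dimension at most $m+1$. We first bound the probability that $\|Z\|\le3$ and the following inequality fails:
\begin{equation}\label{eq:net}
\dist(\tau\T Zv-Zv',H)\ge\kappa\|(v,v')\|\quad\text{for all }(v,v')\in\mathcal V .
\end{equation}
For a unit vector $(v,v')$, the normal vector $\tau\T Zv-Zv'$ has covariance
$$\{I-(v\T v')(\tau+\tau\T)\}/n .$$
An eigenvalue $e^{i\vartheta}$ of $\tau$ gives an eigenvalue at least $(1-|\cos\vartheta|)/n$ of this matrix. Put $\lambda=(1-\gamma)/4$. A cycle of length $k$ has at most $\lambda k+2$ eigenvalues within angle $\lambda$ of $\pm1$. The covariance is therefore at least $c/n$ on a subspace of $H^\perp$ of dimension at least $(1-2\lambda)n$. For small $\kappa$, the distance in (\ref{eq:net}) is thus below $6\kappa$ with probability at most $(C\kappa)^{(1-2\lambda)n}$. A $\kappa$-net of the unit sphere of $\mathcal V$ needs at most $(3/\kappa)^{m+1}$ points. The required probability is consequently at most $(C\kappa^\lambda)^n$.

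Next fix a deterministic pair $(z,z')$. For a), take $\mathcal V=\{0\}\times\R^m$ and any $n$-cycle $\tau$. Let $H$ be the sum of $H(z')$ and a coordinate subspace of dimension at most $n/L$; there are at most $2^n$ choices. For $f=(f_1,f_2)$ with $f_2\in H$, inequality (\ref{eq:net}) gives $\|Af\|\ge\kappa\|f_1\|$. Also $\|Af\|\ge\|f_2\|-3\|f_1\|$. Together these give a), with a smaller $\kappa$.

For b), write $g=(\sigma,\tau)$, and suppose that $\tau$, which is determined by $(z,z')$, has at most $n/\sqrt L$ cycles. Take
$$H=\operatorname{span}(\one,z,z',\tau\T z,\tau\T z'),\qquad
\mathcal V=\{(v,\sigma\T v+t\one):v\in\R^m,\ t\in\R\}.$$
The permutation $\sigma$ depends only on $Z\T z$ and $Z\T z'$. For fixed $(v,v')$, the distance in (\ref{eq:net}) depends only on the projections of the columns of $Z$ orthogonal to $z$ and $z'$. These are independent of $\sigma$, so the net estimate applies conditionally on $\sigma$.

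Every unit vector orthogonal to $U_g\cap\cC$ has the form $p=(\tau\T Z-Z\sigma\T)v+p_0$ with $p_0\in\cC^\perp$. By (\ref{eq:net}), $\|v\|\le1/\kappa$, and hence $\|p_0\|\le1+6/\kappa$. Therefore
$$|z\T p|\le\kappa^{-1}\|Z\T\tau z-\sigma Z\T z\|+(1+6/\kappa)\|z-\Pi z\| .$$
The first norm on the right is at most $3\|\tau z-z'\|+\|Z\T z'-\sigma Z\T z\|$. This gives b).

Finally let $(z,z')$ range over the product of two balls of radius $C\sqrt n$, a set of volume at most $e^{Cn}$. Under the uniform measure on this set $\tau$ is uniform. Since $\Ex n^{\#\text{cycles}}=\binom{2n-1}{n}$, the proportion of pairs with too many cycles is at most $4^ne^{-n\sqrt L}$. By Fubini's theorem and the density bound, the failure probability for the random pair is at most
$$o(1)+e^{Cn}\{(C\kappa^\lambda)^n+4^ne^{-n\sqrt L}\}.$$
This tends to zero if $\kappa$ is small enough.
\end{proof}

\subsection{Exact Matching of Contrasts}

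The preceding lemmas show that the sorted vectors of $A\T\xi$ and $A\T\xi'$ are $O_P(\sqrt L)$ apart. To use Lemma \ref{lem:solve} b) this distance must first be reduced to $o_P(1)$. That is done by a correction which need not be short, but whose direction is widely dispersed.

\begin{proposition}\label{prop:match}
There are random $g=(\sigma,\tau)\in\G$ and $\xi^*\in U_g\cap\cC$, defined jointly with $(Z,\xi,\xi')$, such that for every $t>0$
$$\sup_{y\in\cC,\ \|y\|=1}\Prob\big(|y\T(\xi^*-\xi)|+|y\T(\tau\xi^*-\xi')|>t\ \big|\ Z\big)\to0$$
in probability.
\end{proposition}
\begin{proof}
Put $u=A\T\xi$ and $u'=A\T\xi'$. Let $u'+d$ be the rearrangement of $u$ that is ordered like $u'$ in each block. Then $d$ sums to zero on each block. By Lemma \ref{lem:smooth} a), corresponding blocks of the two approximating vectors in Lemma \ref{lem:ideal} are within $O_P(\sqrt L)$ of a common measure. Hence
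\begin{equation}\label{eq:d}
\|d\|+\|u\|_\infty+\|u'\|_\infty=O_P(\sqrt L).
\end{equation}
From now on let $\theta=L^{-2}$ and $\ell=L^{-3}$.

{\em Step 1: bins.} Consider the grid intervals $[k\ell,(k+1)\ell)$ contained in $[-L^{1/4},L^{1/4}]$. A {\em bin} $B$ is the set of indices in one block at which $u'$ lies in one such interval. There are $O(L^4)$ bins.

Define ideal bins in the same way from the approximating vector of Lemma \ref{lem:ideal}. In expectation, $O(n^{2/3})$ coordinates of that vector differ from those of $u'$ by more than $n^{-1/3}$, and $O(n^{2/3})$ lie within $n^{-1/3}$ of a given endpoint. So each bin differs from its ideal bin in $O(n^{2/3})$ indices in expectation. The same is true of bins formed from $A\T\xi_0'$.

Given $\pi$, the ideal coordinates are independent, with densities at least $e^{-C\sqrt L}$ on $[-2L^{1/4},2L^{1/4}]$. Thus with high probability every bin has $n^{1-o(1)}$ elements, as do the corresponding sets for the two adjoining grid intervals. It follows that
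\begin{equation}\label{eq:dsmall}
|d_j|\le3\ell\quad\text{whenever $j$ lies in a bin.}
\end{equation}
Indeed, if $d_j>3\ell$, then monotonicity gives $d_k>\ell$ for every index $k$ of the next interval to the right, contrary to (\ref{eq:d}). The case $d_j<-3\ell$ is symmetric.

Let $\bar1_B$ be the indicator of $B$, centered within its block. Let $B'$ be the corresponding bin for a second copy of $\xi'$, independent given $Z$. The two ideal bins are independent and exchangeable, so the inner product of their centered indicators has mean square at most $n$. Hence $\Ex|\bar1_B\T\bar1_{B'}|\le Cn^{2/3}$. As this inner product is at most $n$ in absolute value,
$$\Ex\big\|\Ex(\bar1_B\bar1_B\T\mid Z)\big\|_F^2=\Ex(\bar1_B\T\bar1_{B'})^2\le Cn^{5/3},$$
where the exceptional singular values are excluded. With high probability, therefore, $Z$ satisfies
\begin{equation}\label{eq:spread}
\sum_B\Ex\{(a\T\bar1_B)^2\mid Z\}\le n^{6/7}\|a\|^2\quad\text{for all }a\in\R^N .
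\end{equation}

{\em Step 2: exceptional indices.} Let $T_1$ be the set of indices in no bin. Let $T_2$ be the set of $j$ such that $|(\Delta1_B)_j|>n^{0.45}$ for some bin $B$, and put $T=T_1\cup T_2$. By (\ref{eq:subg}), each $u_j'$ is sub-Gaussian given $Z$, with a bounded parameter. Using also (\ref{eq:incoherent}), and (\ref{eq:spread}) with $a$ a row of $\Delta$, we obtain
\begin{equation}\label{eq:T}
\max_j\Prob(j\in T_1\mid Z)\le2e^{-c\sqrt L},\qquad\max_j\Prob(j\in T_2\mid Z)\le n^{-0.04}.
\end{equation}
In particular $|T|=O_P(ne^{-c\sqrt L})$, and every set $B\setminus T$ has $n^{1-o(1)}$ elements with high probability.

{\em Step 3: the correction.} Partition the indices into the sets $B\setminus T$ and the singletons of $T$. Let $F$ be the space of vectors constant on these groups. Apply Lemma \ref{lem:solve} a) with $z'=\xi_0'$, with $z$ an independent standard normal vector, and with $H(z')$ spanned by the indicators of the bins formed from $\xi_0'$. The density condition holds because $D\ge s_0I$. By Steps 1 and 2, the conclusion covers all of $F$ with high probability, so that $\|Af\|\ge\kappa\|f\|$ on $F$.

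On this event there is a unique $f\in F$ such that
$$A\T Af-d\perp F,$$
and $\|f\|\le\kappa^{-2}\|d\|=O_P(\sqrt L)$. Off this event put $f=0$. Let $\delta=Af$.

Write $f=\sum_Bf_B1_B+f_T$, with $f_T$ supported on $T$. By Step 2, with high probability $\max_B|f_B|\le n^{-1/2+o(1)}$ and $\|f_T\|\le L$. Let $y\in\cC$ be a unit vector and put $a=A\T y$. Since $a$ sums to zero on each block,
$$|y\T\delta|\le n^{-1/2+o(1)}\Big\{\sum_B(a\T\bar1_B)^2\Big\}^{1/2}+L\Big(\sum_{j\in T}a_j^2\Big)^{1/2}$$
on an event that does not depend on $y$. By (\ref{eq:spread}) and (\ref{eq:T}), for every $t>0$,
\begin{equation}\label{eq:dispersed}
\sup_{y\in\cC,\ \|y\|=1}\Prob(|y\T\delta|>t\mid Z)\to0\quad\text{in probability.}
\end{equation}

Moreover, with high probability every $j\notin T$ satisfies
$$|(\Delta f)_j|\le n^{-0.05+o(1)}+C\sqrt{L|T|/n}\,\|f_T\|\le\ell .$$
Together with (\ref{eq:dsmall}), this shows that $u'+d$ and $u'+A\T\delta=u'+f+\Delta f$ each vary by at most $7\ell$ on every group. Their difference sums to zero on every group. Lemma \ref{lem:smooth} b) now gives, in each block,
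\begin{equation}\label{eq:rho}
W(\rho_u,\rho_{u'+A\T\delta})=O_P(\ell\sqrt L/\theta)=O_P(L^{-1/2}).
\end{equation}

{\em Step 4: exact agreement.} Let $\eta,\eta'$ be new independent standard normal vectors, and put
$$z=\xi+\theta\eta,\qquad z'=\xi'+\delta+\theta\eta' .$$
The coordinates of $A\T\eta$ have variances $1+O(\sqrt{L/n})$. Standardizing them changes $\theta A\T\eta$ by $O_P(\theta\sqrt L)$ in norm, and likewise for $\eta'$. Lemma \ref{lem:smooth} a) and (\ref{eq:rho}) thus give
$$\|(A\T z)^\uparrow-(A\T z')^\uparrow\|=O_P(L^{-1/2}).$$
Also $\|z-\Pi z\|=O_P(\theta)$.

To check the density condition of Lemma \ref{lem:solve}, let $\phi_\theta$ be the $N(0,\theta^2I)$ density. If $\|\delta\|\le L$, then
$$\phi_\theta(p-\delta)\le2^{n/2}e^{L^2/(2\theta^2)}\phi_{\sqrt2\theta}(p)\quad\text{for all }p.$$
On this event the conditional density of $(z,z')$ is therefore at most $e^{Cn}$ times that of $(\xi+\theta\eta,\xi'+\sqrt2\theta\eta')$. Given $Z$ and $\pi$, the latter pair is normal. All but four eigenvalues of its covariance are at least $s_0$, and those four are at least $\theta^2$. Its density is at most $e^{Cn}$, as required.

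Take $g$ from Lemma \ref{lem:solve} b), and let $\xi^*$ be the projection of $z$ onto $U_g\cap\cC$. Then $\|\xi^*-z\|$ and $\|\tau\xi^*-z'\|$ are $o_P(1)$. For each unit vector $y$, both $\theta y\T\eta$ and $\theta y\T\eta'$ are $N(0,\theta^2)$. The proposition follows from (\ref{eq:dispersed}).
\end{proof}

\begin{corollary}\label{cor:approx}
Let $\psi$ be a continuous function on $\R$ that vanishes at infinity. The distance in the supremum norm from
$$y\mapsto\Ex\{\psi(y\T\xi/\sqrt n)-\psi(y\T\xi'/\sqrt n)\mid Z\}$$
to $\cN$ tends to zero in mean, uniformly over centered $w$ with $\|w\|_\infty\le C$.
\end{corollary}
\begin{proof}
Replacing $(\xi,\xi')$ by $(\xi^*,\tau\xi^*)$ gives a member of $\cN$, by Lemma \ref{lem:basic}. The vector $\tau\xi^*$ lies in $\cC$, because $A\T\tau\xi^*=gA\T\xi^*$. Thus all four contrasts lie in $\cC$, and it suffices to compare the two functions at $y=\lambda\sqrt n\,y_0$, where $y_0\in\cC$ is a unit vector and $\lambda\ge0$.

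For $\lambda$ in a bounded set, use Proposition \ref{prop:match} and the uniform continuity of $\psi$. For large $\lambda$, note that $y_0\T\xi$ and $y_0\T\xi'$ have conditional densities at most $s_0^{-1/2}$. By Proposition \ref{prop:match}, all four inner products with $y_0$ then exceed $t$ in absolute value, except with conditional probability $Ct+o_P(1)$, uniformly in $y_0$. All four values of $\psi$ are small once $\lambda t$ is large. The uniformity in $w$ holds because the sequence $w_n$ was arbitrary.
\end{proof}

\section{Power of Exact Test Functions}

Let $x=x_n$ be deterministic, with $\one\T x=0$, $\|x\|^2=n$ and $\|x\|_\infty$ bounded. For $v=(v_0,v_1)$ with positive entries put
$$\iota(v)=\lim\frac1n\tr(v_0I+v_1K)^{-1}.$$
Suppose that the errors and effects have variances $v_0$ and $v_1$. Write $\Sigma=v_0I+v_1K$ and $\mu=\Ex(Zb+e\mid Z)$. If they are normal and these parameters are known, then the uniformly most powerful test of $\beta=0$ against $\beta>0$ is
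$$\varphi_n^*(y)=1\big\{x\T\Sigma^{-1}(y-\mu)>z_\alpha(x\T\Sigma^{-1}x)^{1/2}\big\}.$$

\begin{theorem}\label{thm:power}
Let $m/n\to\gamma\in(0,1)$. There are tests $\varphi_n$, depending only on $\alpha$, $x$ and $Z$, that are exact for every $n$ and every $Z$ and have the following property. Let $Z$ have independent $N(0,1/n)$ entries. Let $e$ and $b$ be random samples, independent of each other and of $Z$, from any two fixed distributions with finite positive variances $v_0$ and $v_1$. If $y$ follows {\rm(\ref{eq:model})} with $\sqrt n\beta\to t$, then
$$\Ex|\varphi_n(y)-\varphi_n^*(y)|\to0 .$$
In particular, the power of $\varphi_n$ given $Z$ tends in probability to $1-\Phi(z_\alpha-t\sqrt{\iota(v)})$.
\end{theorem}
\begin{proof}
{\em Step 1: a smoothed permutation test.} Fix $V$ as in Section 3, and a smooth compactly supported $h:\R\to[0,1]$. Define the following functions of $y$:
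$$r=V^{-1}\Pi y/\sqrt n,\qquad\bar h=\frac1{n!}\sum_\pi h((\pi x)\T r),\qquad
q=(q_0,q_1)=\frac1n\big(\|\Pi y\|^2,\|Z\T\Pi y\|^2\big).$$
The function $p(s)=\min\{\alpha/s,(1-\alpha)/(1-s)\}$ is continuous on $[0,1]$, and $p(\alpha)=1$. It is chosen so that
$$f_{V,h}=p(\bar h)\{h(x\T r)-\bar h\}$$
takes its values in $[-\alpha,1-\alpha]$. For $\epsilon>0$ let $\mathcal Df(y)=\epsilon^{-1}\int_1^{1+\epsilon}f(\lambda y)\,d\lambda$. We claim that for every continuous compactly supported $\chi$,
\begin{equation}\label{eq:claim}
\dist\big(\mathcal D[\chi(q)f_{V,h}],\cN\big)\to0\quad\text{in mean,}
\end{equation}
where the distance is in the supremum norm.

By the Stone--Weierstrass theorem, $p$ is a uniform limit of polynomials. Likewise $\chi$ is a uniform limit on $[0,\infty)^2$ of linear combinations of the functions $e^{-(s_0q_0+s_1q_1)/2}$ with $s_0,s_1>0$. These approximations do not involve $n$. It is therefore enough to treat
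\begin{equation}\label{eq:monomial}
e^{-(s_0q_0+s_1q_1)/2}\,\bar h^j\{h(x\T r)-\bar h\}.
\end{equation}
For the contrasts (\ref{eq:xi}),
\begin{equation}\label{eq:cf}
\Ex\big(e^{iy\T\xi/\sqrt n}-e^{iy\T\xi'/\sqrt n}\mid Z\big)
=e^{-(s_0q_0+s_1q_1)/2}\Big(e^{iw\T r}-\frac1{n!}\sum_\pi e^{i(\pi w)\T r}\Big).
\end{equation}
Write $h(s)=\int e^{ias}\hat h(a)\,da$, where $\hat h$ is integrable. Take
$$w=a_0x+a_1\pi_1x+\dots+a_j\pi_jx .$$
Average (\ref{eq:cf}) over independent uniform $\pi_1,\dots,\pi_j$, and integrate against $\prod_l\hat h(a_l)$. Since $\pi,\pi\pi_1,\dots,\pi\pi_j$ are independent and uniform, the result is (\ref{eq:monomial}). The operator $\mathcal D$ replaces $e^{is}$ on the left of (\ref{eq:cf}) by $\psi(s)=\epsilon^{-1}\int_1^{1+\epsilon}e^{i\lambda s}d\lambda$, which vanishes at infinity. Corollary \ref{cor:approx}, applied to real and imaginary parts, and dominated convergence now prove (\ref{eq:claim}).

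{\em Step 2: the exact test.} Consider the invertible linear map
$$Q(v)=\big(v_0+\gamma v_1,\ \gamma v_0+\gamma(1+\gamma)v_1\big).$$
Choose finitely many continuous $\chi_k\ge0$ whose sum is at most one, and equals one on $Q([\epsilon,1/\epsilon]^2)$. Arrange that the support of $\chi_k$ has diameter at most $\epsilon$ and contains a point $Q(v^{(k)})$ with $v^{(k)}\in[\epsilon,1/\epsilon]^2$. Let $V_k=v_0^{(k)}I+v_1^{(k)}K$ and $t_k=z_\alpha\iota(v^{(k)})^{1/2}$. Choose $h_k$ as in Step 1, equal to zero below $t_k$ and to one on $[t_k+\epsilon,t_k+1/\epsilon]$. Then
$$f_\epsilon=\mathcal D\Big[\sum_k\chi_k(q)f_{V_k,h_k}\Big]$$
takes its values in $[-\alpha,1-\alpha]$.

By (\ref{eq:claim}), if $\epsilon_n\to0$ slowly enough, there are real functions $f_n^*\in\cN$ such that $\omega_n=\|f_n^*-f_{\epsilon_n}\|_\infty\to0$ in probability. They are the mixtures constructed above, and so are measurable in $Z$. The choice of $\epsilon_n$ does not involve the distributions of $b$ and $e$. The function
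$$\varphi_n=\alpha+\frac{f_n^*}{1+\omega_n/\min(\alpha,1-\alpha)}$$
takes its values in $[0,1]$ and is exact, for every $n$ and $Z$.

{\em Step 3: equivalence.} Now let $y$ follow the stated model, and let $r$ be formed with $V=\Sigma$. Note that $\Pi\mu=0$. Split the centered effects and errors into bounded centered parts and remainders of arbitrarily small variance. For the bounded parts, quadratic forms in matrices of bounded norm have variance $O(n)$, and linear forms are sub-Gaussian. The remainders contribute arbitrarily little to $\Ex\|\Pi y\|^2/n$. Since $\tr K/n\to\gamma$ and $\tr K^2/n\to\gamma(1+\gamma)$, it follows that
$$q\to Q(v),\qquad\|r\|^2\to\iota(v),\qquad\|r\|_\infty\to0$$
in probability. Also $\one\T r=O_P(1)$. By (\ref{eq:bolt}), the permutation distribution of $(\pi x)\T r$ converges in probability to $N(0,\iota(v))$.

Lemma \ref{lem:ideal} with $D=0$ gives $\|(I-\Pi)\Sigma^{-1}x\|=O_P(1)$ and $\|A\T\Sigma^{-1}x\|_\infty=O_P(\sqrt L)$. Rotational invariance gives $x\T\Sigma^{-1}x/n\to\iota(v)$. Hence
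$$x\T r=x\T\Sigma^{-1}(y-\mu)/\sqrt n+o_P(1).$$
By Lindeberg's theorem, this is asymptotically $N(t\iota(v),\iota(v))$ given $Z$.

With high probability the weights $\chi_k(q(\lambda y))$ sum to one for all $\lambda\in[1,1+\epsilon_n]$. Uniformly over the indices with non-zero weight, $v^{(k)}=v+o_P(1)$. If $r_k$ is formed with $V_k$, then $\|r_k-r\|=o_P(1)$ and $x\T(r_k-r)=o_P(1)$, again uniformly. For the second statement, expand $V^{-1}$ in a power series about $v$. A coefficient of total degree $j$ is a matrix $M$ determined by $Z$, of norm at most $C^{j+1}$. The variable $x\T M\Pi y/\sqrt n$ has conditional root mean square at most $C\|M\|$. Summing the series shows that $x\T r$ has a Lipschitz constant $O_P(1)$ near $v$.

Consequently, for all contributing $k$ and $\lambda$, we have $\bar h_k(\lambda y)=\alpha+o_P(1)$ and $h_k(\lambda x\T r_k)=\varphi_n^*+o_P(1)$. Hence $\alpha+f_{\epsilon_n}(y)-\varphi_n^*(y)\to0$ in probability. The theorem follows by bounded convergence.
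\end{proof}

For comparison, suppose that a test is valid for every fixed $b$. Under normality, the component of $\beta x$ in the column space of $Z$ can then be absorbed into the null. Its limiting power is thus at most that given by the information $(1-\gamma)/v_0$ in place of $\iota(v)$. This is only the contribution of the zero eigenvalues of $K$ to $\iota(v)$. It vanishes as $\gamma\to1$, whereas $\iota(v)\ge1/(v_0+v_1)$. Exact tests retain the full information $\iota(v)$ for every $\gamma<1$, and by Theorem \ref{thm:threshold} they retain none once $m\ge n$. The attainable power in the window $0<n-m=o(n)$ is not determined here.

\section{Significance for Arbitrary Designs}

\subsection{A Conservative Permutation Test}

Let $x$ and $Z$ now be arbitrary, with $m,n\ge4$. Scale $Z$ according to a working value of the variance ratio, so that the working covariance is proportional to $AA\T$. This choice affects power but not validity.

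Let $H$ be the orthogonal projection of $\R^N$ onto $A\T\cC$. For $y=A\varepsilon$, the vector $\hat\varepsilon(y)=H\varepsilon$ depends only on $y$. It consists of the predicted effects and errors. Let $I_1,I_2$ be the projections onto the two blocks, and let $h_s^-$ and $h_s^+$ be the least and greatest leverages $H_{kk}$ in block $s$. Put
$$a=\hat\varepsilon(x)/\|\hat\varepsilon(x)\|,\qquad w_s=\|I_sa\|^2,\qquad J_{rs}=\|I_rHI_s\|_F^2,\qquad\lambda=J^{-1}w .$$
The regularity of the design is measured by
$$\Lambda=\frac1{\min(w_1,w_2)^2}\ \max_{s}\frac{\|I_sa\|_\infty^2+h_s^+\,w\T J^{-1}w}{h_s^-}.$$

The generalized least squares statistic is $a\T\hat\varepsilon$. Following Rao \cite{Rao}, estimate its variance by $\hat s^2=\lambda_1\|I_1\hat\varepsilon\|^2+\lambda_2\|I_2\hat\varepsilon\|^2$. Define $S(y)=a\T\hat\varepsilon/\hat s$ if $\hat s^2>0$ and no standardized prediction is extreme, in the sense that
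\begin{equation}\label{eq:screen}
\max_k\hat\varepsilon_k^2/H_{kk}\le\Lambda^{-1/2}\|\hat\varepsilon\|^2/n .
\end{equation}
Otherwise put $S(y)=-\infty$. If $\Lambda$ is undefined, put $\Lambda=\infty$ and $S=-\infty$. The permutation distribution of $S$ depends on the unobserved $\varepsilon$. Maximizing over it, as in \cite{Dufour}, gives
$$p(y)=\sup_{\varepsilon\in\R^N}\frac{\#\{g\in\G:S(Ag\varepsilon)\ge S(y)\}}{|\G|}.$$

\subsection{Validity and Power}

\begin{theorem}\label{thm:valid}
For every design, the test that rejects when $p(y)\le\alpha$ is valid, and
\begin{equation}\label{eq:pbound}
p(y)\le1-\Phi(S(y))+C\Lambda^{1/10}
\end{equation}
for a universal constant $C$.

Consider a sequence of designs with $\Lambda\log^2N\to0$. Let $b$ and $e$ be independent random samples from fixed sub-Gaussian distributions with positive variances $\sigma_1^2$ and $\sigma_2^2$. If
$$\beta\|\hat\varepsilon(x)\|/(w_1\sigma_1^2+w_2\sigma_2^2)^{1/2}\to t\ge0,$$
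then the power is at least $1-\Phi(z_\alpha-t)-o(1)$. For normal distributions with $\sigma_1=\sigma_2$, no valid test has greater limiting power.
\end{theorem}
\begin{proof}
Given the orbit of the true $\varepsilon$, $p(y)$ is at least the tail probability of $S$ at its observed value. This proves validity.

For (\ref{eq:pbound}) assume $\Lambda<1$, and let $\varepsilon$ be uniform on a fixed orbit. Centering its blocks does not change $\hat\varepsilon$, so assume they are centered. Let $m_s$ be the block sizes, $v_s=\|I_s\varepsilon\|^2/(m_s-1)$ and $v=v_1+v_2$. We may assume $v>0$. The rows of $H$ sum to zero on each block. The formula for the permutation variance therefore gives $\Ex\|\hat\varepsilon\|^2\le nv$ and
$$\Ex\hat s^2=\Var(a\T\varepsilon)=w_1v_1+w_2v_2=:s_*^2\ge\min(w_1,w_2)\,v .$$

First suppose that $h_s^-\|I_s\varepsilon\|_\infty^2>\Lambda^{-3/5}v$ for some $s$. Condition on the position $k$ of a designated entry of largest magnitude in that block. Then $\hat\varepsilon_k$ has mean $H_{kk}\varepsilon_km_s/(m_s-1)$ and variance at most $CvH_{kk}$. By Chebyshev's inequality, the left side of (\ref{eq:screen}) exceeds $\Lambda^{-3/5}v/4$, except with probability $C\Lambda^{3/5}$. By Markov's inequality, the right side exceeds this value with probability at most $4\Lambda^{1/10}$. Hence $\Prob(S>-\infty)\le C\Lambda^{1/10}$.

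Now suppose that $h_s^-\|I_s\varepsilon\|_\infty^2\le\Lambda^{-3/5}v$ for both blocks. Then
$$\|I_sa\|_\infty\|I_s\varepsilon\|_\infty\le\Lambda^{1/5}s_* .$$
The statistic $a\T\varepsilon$ is a sum of two independent permutation statistics. By (\ref{eq:bolt}), replacing the one of larger variance by a normal variable changes the distribution function by at most $C\Lambda^{1/5}$. Let the other have standard deviation $s'$. Replacing it as well costs at most $C\Lambda^{1/5}s_*/s'$ by (\ref{eq:bolt}), and at most $Cs'/s_*$ by the bounded density of the first normal variable. So $a\T\varepsilon/s_*$ is within $C\Lambda^{1/10}$ of standard normal in Kolmogorov distance.

It remains to control $\hat s^2=\varepsilon\T M\varepsilon$, where $M=H(\lambda_1I_1+\lambda_2I_2)H$. The rows $M_k$ sum to zero on each block, and
$$\|M\|_F^2=w\T J^{-1}w,\qquad M_{kk}^2\le H_{kk}\|M_k\|^2 .$$
Transposing entries $i$ and $j$ of block $s$ changes $\hat s^2$ by
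$$(\varepsilon_j-\varepsilon_i)\Big\{(M_{ii}-M_{jj})(\varepsilon_i+\varepsilon_j)+2\sum_{k\ne i,j}(M_{ik}-M_{jk})\varepsilon_k\Big\}.$$
Given $\varepsilon_i$ and $\varepsilon_j$, the sum has mean $(M_{ii}-M_{jj})(\varepsilon_i+\varepsilon_j)/(m_s-2)$ and variance at most $Cv\|M_i-M_j\|^2$. Also $\Ex(\varepsilon_i-\varepsilon_j)^2=2v_s$. Applying (\ref{eq:poincare}) in each block gives
$$\Var\hat s^2\le Cv\Big(\max_sh_s^+\|I_s\varepsilon\|_\infty^2+v\Big)\|M\|_F^2\le C\Lambda^{2/5}s_*^4 .$$
Thus $|\hat s^2/s_*^2-1|\le\Lambda^{1/10}$, except with probability $C\Lambda^{1/5}$. In both cases, therefore, $\Prob(S\ge u)\le1-\Phi(u)+C\Lambda^{1/10}$ for all real $u$. This proves (\ref{eq:pbound}).

For the power statement, write $\hat\varepsilon(y)=\beta\|\hat\varepsilon(x)\|a+H\varepsilon$, where the coefficient of $a$ is bounded. Since $\sum_kH_{kk}\le n$, we have $\Lambda\ge1/n$, so $n\to\infty$. The left side of (\ref{eq:screen}) is $O_P(\log N)$, by sub-Gaussian tail bounds and the inequality $a_k^2\le H_{kk}$. The variable $\|H\varepsilon\|^2$ has mean at least $cn$ and variance $O(n)$. So (\ref{eq:screen}) holds with high probability.

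Since $\|M\|_F\to0$, we have $\hat s^2=w_1\sigma_1^2+w_2\sigma_2^2+o_P(1)$. Since $\|a\|_\infty\to0$, it follows that $S$ is asymptotically $N(t,1)$. The bound on the power now follows from (\ref{eq:pbound}).

Finally, the null hypothesis contains $N(\mu,\sigma_1^2AA\T)$ for every $\mu\in\cC^\perp$. The distance from $x$ to $\cC^\perp$ in the metric $(AA\T)^{-1}$ is $\|\hat\varepsilon(x)\|$. The Neyman--Pearson lemma gives the last statement.
\end{proof}

As an example, let $x$ and $Z$ be as in Section 4, but allow any $\gamma\in(0,\infty)$. Then $\Lambda=O_P(\log n/n)$, for the following reasons. The leverages satisfy $H_{kk}\ge\|\Pi A_k\|^2/\|A\|^2\ge c$ by (\ref{eq:incoherent}), where $A_k$ is the $k$th column of $A$. The first estimate of Lemma \ref{lem:ideal} does not use $\gamma<1$. Applied with $V=AA\T$ and $D=0$, it shows that $\hat\varepsilon(x)=A\T V^{-1}x+O_P(1)$, that $\|a\|_\infty^2=O_P(\log n/n)$, and that $w_s\ge c$. Lastly, for $u\in\R^2$,
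$$u\T Ju=\|V^{-1}(u_1K+u_2I)\|_F^2+O(\|u\|^2)\ge cn\|u\|^2 ,$$
because the Marchenko--Pastur law is not a point mass. Thus for $\gamma>1$ every exact test is almost surely trivial, while a valid permutation test with the correct working variance ratio attains the full normal-theory power.

\end{document}
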